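# Heavy-tailed extremiles: A short proof of asymptotic normality at intermediate levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia, Gijbels and Stupfler (2019) showed that three estimators of an intermediate extremile have a common Gaussian limit. This paper gives a short proof of their theorem. It applies to independent and identically distributed observations with a finite absolute first moment and a Pareto-type right tail of index $0<\gamma<1/2$, along every intermediate sequence of levels. The second-order, smoothness, von Mises and bias conditions of the original statement are not needed. A convexity inequality and the variance of a binomial variable reduce all three estimators to one sum of independent variables, to which Lyapunov's theorem applies. Under the original second-order and rate conditions, the limit theorem for extrapolated extremiles follows as well.

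## 1 Introduction

Let $Y$ be an integrable random variable with distribution function $F$. For $\tau\in[1/2,1)$, its extremile $\xi_\tau$ is the mean of the distribution $F^{r}$, where

$$r=r(\tau)=\log(1/2)/\log\tau .$$

For integer $r$, this is the expected maximum of $r$ independent copies of $Y$. Daouia, Gijbels and Stupfler (2019), hereafter DGS, developed extremiles as least squares counterparts of quantiles and as risk measures. Their main asymptotic result, Theorem 4, gives the Gaussian limit of three estimators of $\xi_{\tau_n}$ for heavy tails of index $\gamma<1/2$. It concerns intermediate levels, meaning that $\tau_n\to1$ and $n(1-\tau_n)\to\infty$. Their Theorem 5 then extrapolates beyond the range of the data.

As DGS explain in their Section 3.3.2, their argument approximates the empirical quantile process by Brownian bridges. The estimators give positive weight to every order statistic, so this process has to be controlled in the center of the distribution and in both tails. To that end they assume second-order regular variation, a bias condition on $\tau_n$, a von Mises condition, and a positive differentiable density obeying a global bound. We know of no other proof of the theorem.

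At a fixed level there is a classical alternative, which is to linearize an L-statistic in the empirical distribution function [Boos (1979); Serfling (1980, Chapter 8)]. The remainder can be bounded through the Lipschitz constant of the weight function, as in Theorem 3.3 of Chen and Shao (2007). For extremiles that constant has order $r^2$, which is too large to cover all intermediate levels. Linear approximations have also been obtained for related U-statistics of growing degree, by Wager (2014) and by Oorschot *et al.* (2023). These use Hájek projections, and the latter needs a detailed analysis of Hoeffding's variance decomposition.

The present paper uses the classical linearization with a better remainder bound. For every integrable $Y$, every sample size $n$ and every real $r\geqslant2$, the remainder has constant sign and mean absolute value at most

$$\frac rn\,(\xi_\tau-\mathbb EY).$$

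The fluctuations of interest have order $\xi_\tau\sqrt{r/n}$, and $r/n\to0$ at intermediate levels, so the remainder is negligible. The bound comes from majorizing $u\mapsto u^r$ by the parabola that is tangent to it at $F(y)$ and meets it at $1$. This device is borrowed from the proof of Bennett's inequality, where it is applied to the exponential function [Bennett (1962); Hoeffding (1963)]. The rest of the proof uses Potter's bound, dominated convergence and Lyapunov's central limit theorem. It involves no Gaussian coupling, no limit theorem for processes or order statistics, and no result of DGS.

Section 2 presents the linearization. Section 3 states the limit theorems, and Section 4 concludes. Complete proofs are in Appendix A.

## 2 Sample extremiles

### 2.1 Definitions

Let $q_t=\inf\{y:F(y)\geqslant t\}$, $K_\tau(t)=t^r$ and $J_\tau(t)=rt^{r-1}$. The two usual expressions for the mean of $F^r$ are

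$$\xi_\tau=\int_0^1J_\tau(t)\,q_t\,dt=\int_{\mathbb R}\{\mathbb 1(y\geqslant0)-F(y)^r\}\,dy. \tag{1}$$

Throughout, $Y_1,\dots,Y_n$ are independent copies of $Y$, with order statistics $Y_{1,n}\leqslant\dots\leqslant Y_{n,n}$ and empirical distribution function $\widehat F_n$. The three estimators of DGS are

$$\widehat\xi^{L}_\tau=\sum_{i=1}^n\Big\{K_\tau\Big(\frac in\Big)-K_\tau\Big(\frac{i-1}n\Big)\Big\}Y_{i,n},\qquad 
\widehat\xi^{LM}_\tau=\frac1n\sum_{i=1}^nJ_\tau\Big(\frac in\Big)Y_{i,n},\qquad 
\widehat\xi^{M}_\tau=\frac{\widehat\xi^{LM}_\tau}{S_n},$$

where $S_n=n^{-1}\sum_{i=1}^nJ_\tau(i/n)$. The first is (1) with $\widehat F_n$ in place of $F$. We do not assume that $F$ is continuous.

### 2.2 A finite-sample linearization

Define

$$\psi_\tau(y)=\int_{-\infty}^yF(x)^{r-1}\,dx .$$

For $r\geqslant2$ we have $0\leqslant\psi_\tau(y)\leqslant\int_{-\infty}^yF(x)\,dx\leqslant|y|+\mathbb E|Y|$, so $\psi_\tau(Y)$ is integrable. The following result needs no tail model.

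**Proposition 1** *Let $\mathbb E|Y|<\infty$, $n\geqslant1$ and $r=r(\tau)\geqslant2$.*

*(i) There is a random variable $R_n\geqslant0$ such that*

$$\widehat\xi^L_\tau-\xi_\tau=\frac rn\sum_{i=1}^n\{\psi_\tau(Y_i)-\mathbb E\psi_\tau(Y)\}-R_n
\qquad\text{and}\qquad \mathbb ER_n\leqslant\frac rn(\xi_\tau-\mathbb EY).$$

*(ii) We have*

$$\mathbb E\big|\widehat\xi^{LM}_\tau-\widehat\xi^L_\tau\big|\leqslant\frac rn(\xi_\tau+2\,\mathbb E|Y|)
\qquad\text{and}\qquad 1\leqslant S_n\leqslant1+\frac rn .$$

## 3 Large extremiles

### 3.1 Intermediate levels

Let $\Phi_\gamma(x)=\exp(-x^{-1/\gamma})$ for $x>0$, and $\Phi_\gamma(x)=0$ otherwise. For $\gamma>0$, the domain of attraction condition $F\in\mathrm{DA}(\Phi_\gamma)$ says that $U(t)=q_{1-1/t}$ is eventually positive and

$$\lim_{t\to\infty}U(tx)/U(t)=x^\gamma\quad\text{for all }x>0. \tag{2}$$

This condition determines the size of the extremile and the moments of the summands in Proposition 1. Put

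$$a=U(r),\qquad h(s)=\int_0^{s^{-\gamma}}\Phi_\gamma(x)\,dx=\gamma\int_s^\infty e^{-t}t^{-\gamma-1}\,dt\quad(s>0).$$

**Proposition 2** *Let $\mathbb E|Y|<\infty$, let $F\in\mathrm{DA}(\Phi_\gamma)$ with $0<\gamma<1$, and let $1\leqslant\kappa<1/\gamma$. Then, as $\tau\uparrow1$,*

$$\frac{\xi_\tau}{a}\to\Gamma(1-\gamma)\qquad\text{and}\qquad 
r\,\mathbb E\Big[\Big(\frac{\psi_\tau(Y)}a\Big)^{\kappa}\Big]\to\int_0^\infty h(s)^\kappa\,ds<\infty .$$

The first limit is equivalent to Proposition 3(i) of DGS and is reproved below. Propositions 1 and 2 lead directly to the main theorem.

**Theorem 1** *Assume that:*

- *$\mathbb E|Y|<\infty$ and $F\in\mathrm{DA}(\Phi_\gamma)$ with $0<\gamma<1/2$;*
- *$\tau_n\to1$ and $n(1-\tau_n)\to\infty$.*

*Then each estimator $\widehat\xi_{\tau_n}\in\{\widehat\xi^L_{\tau_n},\widehat\xi^{LM}_{\tau_n},\widehat\xi^M_{\tau_n}\}$ satisfies*

$$\sqrt{n(1-\tau_n)}\Big(\frac{\widehat\xi_{\tau_n}}{\xi_{\tau_n}}-1\Big)\xrightarrow{d}\mathcal N(0,V(\gamma)),$$

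*where*

$$V(\gamma)=\frac{\gamma^2\log2}{\Gamma(1-\gamma)^2}\int_0^\infty\!\!\int_0^\infty e^{-s-t}(st)^{-\gamma-1}(s\wedge t)\,ds\,dt .$$

A standard Brownian motion $W$ has covariance $s\wedge t$. The limit is therefore the law of

$$\frac{\gamma\sqrt{\log2}}{\Gamma(1-\gamma)}\int_0^\infty e^{-s}s^{-\gamma-1}W(s)\,ds,$$

which is the form given by DGS. Their second-order condition implies (2), so Theorem 1 contains their Theorem 4 in full.

### 3.2 Extrapolation

Given an estimator $\widehat\gamma$ of the tail index, DGS estimate the extremile at a more extreme level $\tau_n'$ by the Weissman (1978) type statistic

$$\widehat\xi^{M,\star}_{\tau_n'}=d_n^{\,\widehat\gamma}\,\widehat\xi^M_{\tau_n},\qquad d_n=\frac{1-\tau_n}{1-\tau_n'} .$$

Extrapolation introduces a deterministic error. It is controlled by the usual second-order condition: for some $\rho<0$ and some function $A(t)\to0$ of eventually constant sign,

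$$\lim_{t\to\infty}\frac1{A(t)}\Big\{\frac{U(tx)}{U(t)}-x^\gamma\Big\}=x^\gamma\,\frac{x^\rho-1}\rho\quad\text{for all }x>0. \tag{3}$$

**Theorem 2** *In addition to the conditions of Theorem 1, assume that, with $k_n=n(1-\tau_n)$:*

- *condition (3) holds with $\rho<0$, and $\sqrt{k_n}\,\max\{|A((1-\tau_n)^{-1})|,\,1-\tau_n\}=\mathrm O(1)$;*
- *$\sqrt{k_n}\,(\widehat\gamma-\gamma)\xrightarrow{d}Z$ for some random variable $Z$;*
- *$n(1-\tau_n')\to c<\infty$ and $\sqrt{k_n}/\log d_n\to\infty$.*

*Then*

$$\frac{\sqrt{k_n}}{\log d_n}\Big(\frac{\widehat\xi^{M,\star}_{\tau_n'}}{\xi_{\tau_n'}}-1\Big)\xrightarrow{d}Z .$$

This is Theorem 5 of DGS, with their bound on $A$ read in absolute value, and without their smoothness and von Mises conditions.

## 4 Discussion

The simplification has two sources. First, $n\widehat F_n(y)$ is binomial whatever $F$ may be. Working with distribution functions therefore removes the need for a density.

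Second, the remainder is bounded in expectation at each point $y$ by $(r/n)\{F(y)-F(y)^r\}$, whose integral is expressed by the extremile itself. No uniform control of $\widehat F_n$ is required, and the center and both tails are handled by the same inequality. By comparison, the usual Taylor bound through $\sup K_\tau''$ gives only $\mathbb ER_n=\mathrm O(r^2/n)$. For a Pareto distribution, that bound is negligible only when $r=\mathrm o(n^{1/(3-2\gamma)})$, whereas Theorem 1 covers all $r\to\infty$ with $r=\mathrm o(n)$.

The proof also shows where second-order regular variation is used. It plays no part in the sampling error at an intermediate level and enters only when passing from $\tau_n$ to $\tau_n'$.

## A Proofs

We use two textbook facts about regular variation [de Haan and Ferreira (2006), Section 1.2 and Proposition B.1.9].

**(F1)** If $F\in\mathrm{DA}(\Phi_\gamma)$, then $U(t)\to\infty$ and $F(U(t)x)^t\to\Phi_\gamma(x)$ for every real $x$, as $t\to\infty$.

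**(F2)** (Potter's bound.) If $g$ is regularly varying with index $\alpha$ and $\delta>0$, there is a $t_0$ such that $g(tx)/g(t)\leqslant2\max(x^{\alpha+\delta},x^{\alpha-\delta})$ whenever $t\geqslant t_0$ and $tx\geqslant t_0$.

**Proof of Proposition 1.** (i) For $u,p\in[0,1]$, Taylor's formula gives

$$D(u,p):=u^r-p^r-rp^{r-1}(u-p)=(u-p)^2\int_0^1(1-t)\,K_\tau''\big(p+t(u-p)\big)\,dt .$$

Since $r\geqslant2$, the function $K_\tau''$ is nonnegative and nondecreasing. The last integral is thus nonnegative and is largest at $u=1$. For $p<1$, the inequality $1-p^r\leqslant r(1-p)$ then yields

$$0\leqslant D(u,p)\leqslant(u-p)^2\,\frac{D(1,p)}{(1-p)^2}\leqslant r\,(u-p)^2\,\frac{1-p^{r-1}}{1-p}.$$

Take $u=\widehat F_n(y)$ and $p=F(y)$. Since $\mathbb E(u-p)^2=p(1-p)/n$,

$$\mathbb E\,D\big(\widehat F_n(y),F(y)\big)\leqslant\frac rn\{F(y)-F(y)^r\}. \tag{4}$$

This also holds when $F(y)=1$, because both sides then vanish. Set $R_n=\int_{\mathbb R}D(\widehat F_n(y),F(y))\,dy\geqslant0$. Integrating (4) and using (1) gives $\mathbb ER_n\leqslant(r/n)(\xi_\tau-\mathbb EY)$. By (1) again,

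$$\widehat\xi^L_\tau-\xi_\tau=\int_{\mathbb R}(F^r-\widehat F_n^{\,r})\,dy=r\int_{\mathbb R}F^{r-1}(F-\widehat F_n)\,dy-R_n .$$

Substituting $F(y)-\widehat F_n(y)=n^{-1}\sum_i\{\mathbb 1(y<Y_i)-\mathbb P(y<Y)\}$ gives the stated identity.

(ii) We have $\widehat\xi^{LM}_\tau-\widehat\xi^L_\tau=\sum_iw_iY_{i,n}$ and $S_n-1=\sum_iw_i$, where

$$w_i=\int_{(i-1)/n}^{i/n}\{J_\tau(i/n)-J_\tau(t)\}\,dt .$$

As $J_\tau$ is increasing, $0\leqslant w_i\leqslant(r/n)v_i$ with $v_i=(i/n)^{r-1}-((i-1)/n)^{r-1}$. The $v_i$ sum to one, which proves the bounds on $S_n$.

The distribution placing mass $v_i$ at $Y_{i,n}$ has distribution function $\widehat F_n^{\,r-1}$, which lies between $\widehat F_n^{\,r}$ and $\widehat F_n$. Hence

$$\begin{aligned}
\sum_iv_i|Y_{i,n}|&=\int_{\mathbb R}\big|\mathbb 1(y\geqslant0)-\widehat F_n^{\,r-1}\big|\,dy\\
&\leqslant\int_{\mathbb R}\big|\mathbb 1(y\geqslant0)-\widehat F_n\big|\,dy+\int_{\mathbb R}(\widehat F_n-\widehat F_n^{\,r})\,dy
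=\frac1n\sum_i|Y_i|+\widehat\xi^L_\tau-\frac1n\sum_iY_i .
\end{aligned}$$

By (i), $\mathbb E\widehat\xi^L_\tau\leqslant\xi_\tau$. The right-hand side therefore has mean at most $\xi_\tau+2\,\mathbb E|Y|$. $\square$

**Proof of Proposition 2.** As $\tau\uparrow1$, both $r$ and $a$ tend to infinity, so we may assume $r\geqslant4$ and $a\geqslant1$. Fix $\beta\in(\gamma,1/\kappa)$ and put $Q_r(s)=q_{1-s/r}/a$ for $0<s<r$. By (2), $Q_r(s)\to s^{-\gamma}$ for each $s>0$. For all large $r$,

$$Q_r(s)\leqslant b(s):=1+2s^{-\beta},\qquad 0<s<r,$$

by (F2) when $s\leqslant1$ and by monotonicity when $s>1$. Consider

$$h_r(s):=\frac{\psi_\tau(q_{1-s/r})}a=\int_{\mathbb R}F(ax)^{r-1}\,\mathbb 1\{x<Q_r(s)\}\,dx .$$

If $x<Q_r(s)$, then $F(ax)\leqslant1-s/r$, and so $F(ax)^{r-1}\leqslant e^{-s/2}F(ax)$. The integrand is therefore at most

$$e^{-s/2}\big\{F(x)\,\mathbb 1(x<0)+\mathbb 1(0\leqslant x\leqslant b(s))\big\}.$$

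This bound is integrable in $x$. With (F1) and dominated convergence, it gives

$$h_r(s)\to h(s)\qquad\text{and}\qquad 0\leqslant h_r(s)\leqslant e^{-s/2}\{\mathbb E|Y|+b(s)\}.$$

Since $\kappa\beta<1$, dominated convergence in $s$ now yields

$$r\,\mathbb E\Big[\Big(\frac{\psi_\tau(Y)}a\Big)^\kappa\Big]=\int_0^rh_r(s)^\kappa\,ds\to\int_0^\infty h(s)^\kappa\,ds<\infty .$$

Finally, separating the positive and negative parts of the mean (1),

$$\frac{\xi_\tau}a=\int_0^r\Big(1-\frac sr\Big)^{r-1}\max\{Q_r(s),0\}\,ds-\frac1a\int_{-\infty}^0F(y)^r\,dy .$$

The first integrand is at most $e^{-s/2}b(s)$ and tends to $e^{-s}s^{-\gamma}$, so its integral tends to $\Gamma(1-\gamma)$. The subtracted term lies in $[0,\mathbb E|Y|/a]$ and tends to zero. $\square$

**Proof of Theorem 1.** Take $\tau=\tau_n$ and $m=n/r$. Since $r(1-\tau_n)\to\log2$, we have $m\to\infty$. Put

$$X_i=\frac{\psi_{\tau_n}(Y_i)}a,\qquad T_n=\frac1{\sqrt m}\sum_{i=1}^n(X_i-\mathbb EX_i).$$

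Proposition 2 with $\kappa=1$ and $\kappa=2$ gives

$$\operatorname{Var}T_n=r\,\mathbb EX_1^2-\frac{(r\,\mathbb EX_1)^2}r\to\sigma^2:=\int_0^\infty h(u)^2\,du>0 .$$

With any $\kappa\in(2,1/\gamma)$, it also gives Lyapunov's condition:

$$n\,m^{-\kappa/2}\,\mathbb E|X_1-\mathbb EX_1|^\kappa\leqslant2^\kappa m^{1-\kappa/2}\,r\,\mathbb EX_1^\kappa\to0 .$$

Thus $T_n\xrightarrow{d}\mathcal N(0,\sigma^2)$. Since $\xi_{\tau_n}=\mathrm O(a)$ and $a\to\infty$, Proposition 1 and Markov's inequality show that

$$\sqrt m\;\frac{\widehat\xi_{\tau_n}-\xi_{\tau_n}}a=T_n+\mathrm O_{\mathbb P}(m^{-1/2}) \tag{5}$$

for the L- and LM-estimators. The M-estimator satisfies (5) as well, because

$$\big|\widehat\xi^M_{\tau_n}-\widehat\xi^{LM}_{\tau_n}\big|=(1-S_n^{-1})\big|\widehat\xi^{LM}_{\tau_n}\big|\leqslant m^{-1}\big|\widehat\xi^{LM}_{\tau_n}\big|=\mathrm O_{\mathbb P}(a/m).$$

Multiply (5) by $\sqrt{r(1-\tau_n)}\,a/\xi_{\tau_n}$, which tends to $\sqrt{\log2}/\Gamma(1-\gamma)$. This proves convergence to a centered normal law with variance $\sigma^2\log2/\Gamma(1-\gamma)^2$. By Tonelli's theorem,

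$$\sigma^2=\gamma^2\int_0^\infty\Big(\int_u^\infty e^{-t}t^{-\gamma-1}dt\Big)^2du=\gamma^2\int_0^\infty\!\!\int_0^\infty e^{-s-t}(st)^{-\gamma-1}(s\wedge t)\,ds\,dt,$$

so that variance is $V(\gamma)$. $\square$

**Proof of Theorem 2.** We use a standard consequence of (3) with $\rho<0$: the function $|A|$ is regularly varying with index $\rho$, and $U(t)=c_0t^\gamma\{1+\mathrm O(|A(t)|)\}$ for some $c_0>0$ [de Haan and Ferreira (2006), Theorems B.2.1 and B.2.2, applied to $\pm t^{-\gamma}U(t)$]. Together with (F2), this provides $C>0$ and $t_0>1$ such that

$$|U(t)-c_0t^\gamma|\leqslant Ct^\gamma|A(t)|\quad\text{and}\quad|A(t/s)|\leqslant2|A(t)|\max(1,s^{2|\rho|})\qquad(t\geqslant t_0,\ t/s\geqslant t_0). \tag{6}$$

Replacing $q_t$ by $c_0(1-t)^{-\gamma}$ in (1) gives the beta integral

$$c_0\,\Gamma(1-\gamma)\frac{\Gamma(r+1)}{\Gamma(r+1-\gamma)}=c_0\,\Gamma(1-\gamma)\,r^\gamma\{1+\mathrm O(1/r)\}.$$

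On $t\leqslant1-1/t_0$, this replacement causes an error $\mathrm O(r(1-1/t_0)^{r-1})$, because $q$ is integrable. On the remaining range, substitute $t=1-s/r$. By (6), the error there is at most

$$Cr^\gamma\int_0^{r/t_0}e^{-s/2}s^{-\gamma}|A(r/s)|\,ds=\mathrm O(r^\gamma|A(r)|).$$

Since $r(1-\tau)=\log2+\mathrm O(1-\tau)$ and $|A|$ is regularly varying, it follows that

$$\xi_\tau=c_0\,\Gamma(1-\gamma)\Big(\frac{\log2}{1-\tau}\Big)^{\gamma}\{1+\mathrm O(\varepsilon(\tau))\},\qquad\varepsilon(\tau):=|A((1-\tau)^{-1})|+1-\tau .$$

The assumptions give $\varepsilon(\tau_n)=\mathrm O(k_n^{-1/2})$ and $d_n\to\infty$. By (6), $\varepsilon(\tau_n')\leqslant2\varepsilon(\tau_n)$ for large $n$. Hence $\xi_{\tau_n'}/\xi_{\tau_n}=d_n^{\,\gamma}\{1+\mathrm O(k_n^{-1/2})\}$, and Theorem 1 yields

$$\widehat\xi^{M,\star}_{\tau_n'}\big/\xi_{\tau_n'}=\exp\{(\widehat\gamma-\gamma)\log d_n\}\,\{1+\mathrm O_{\mathbb P}(k_n^{-1/2})\}.$$

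The exponent tends to zero in probability, since $\log d_n=\mathrm o(\sqrt{k_n})$. Therefore

$$\frac{\sqrt{k_n}}{\log d_n}\Big(\frac{\widehat\xi^{M,\star}_{\tau_n'}}{\xi_{\tau_n'}}-1\Big)=\sqrt{k_n}\,(\widehat\gamma-\gamma)\{1+\mathrm o_{\mathbb P}(1)\}+\mathrm O_{\mathbb P}\Big(\frac1{\log d_n}\Big)\xrightarrow{d}Z.\qquad\square$$
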